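# On a trust region property of exact memory gradient methods on quadratics, and their behavior near saddle points

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask whether a memory gradient method can be led away from a solution, or into a saddle point, by the way it discards information. We consider all methods that start with empty memory, add at most the new gradient to the search space, discard directions by an arbitrary rule, and minimize exactly over what is left. On every quadratic function, convex or not, no iterate of such a method is farther than the starting point from any sublevel set. Hence the Euclidean error on a convex quadratic never exceeds its initial value, and on a nonconvex quadratic the gradient component along the most negative curvature never falls below its initial value. We also bound the escape time on nonconvex quadratics when the last $m$ gradients are kept. For $C^2$ functions with bounded Hessian, and search spaces containing the current gradient, the starting points whose iterates stay near a strict saddle point and converge to it have density zero there. If the saddle point is nondegenerate and the Hessian is Lipschitz, these points lie in a quadratic cusp, which is optimal for the class. The cusp bound also holds for the trust region algorithm of Shi and Shen with exact Hessians and exactly solved subproblems.

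**Keywords:** unconstrained optimization, memory gradient method, trust region, saddle point

**AMS subject classification:** 90C30, 90C26, 65K05, 65F10

## 1. Introduction

Consider the problem
$$\min f(x),\quad x\in R^n. \tag{1}$$
We write $g=\nabla f$, $g_k=g(x_k)$, $f_k=f(x_k)$ and $f^*=f(x^*)$. Norms are Euclidean.

Shi and Shen [17] based their memory gradient method on the iteration
$$x_{k+1}=\arg\min\{f(x):\ x\in x_k+\mathrm{span}\{g_{k-m+1},\dots,g_k\}\}. \tag{2}$$
They imposed a trust region on the same window of gradients and studied convergence to stationary points. As in their Algorithm (A), we let the window fill up from the first gradient.

A trust region offers two safeguards that stationarity does not express. It keeps the iterates from wandering, and with exact Hessians and subproblems solved in the whole space it excludes strict saddle points [10]. We ask whether (2) has such safeguards by itself.

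For the conjugate gradient method on a strictly convex quadratic, Hestenes and Stiefel [4] proved that the Euclidean error decreases, and Steihaug [18] used a companion property to solve trust region subproblems. Results on indefinite problems for Krylov and gradient methods can be found in [1, 8, 16]. This theory rests on Krylov structure or on the signs of the coefficients. Method (2) leaves the conjugate gradient path once a gradient is dropped, and its coefficients take both signs (Example 6.1). Moreover, the rate of a subspace method on strongly convex functions depends heavily on what it forgets [6].

Avoidance of strict saddle points is known for constant step sizes [7], momentum methods [15], prescribed step size sequences [13], and a modified Armijo rule whose step size eventually becomes constant [12]. These results use stable manifold theorems, which do not accommodate coefficients recomputed from the iterates at every step. The trust region method of [3] uses randomization instead. We know of no corresponding result for (2), or for exact subspace methods with an arbitrary discarding rule.

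In this paper we show that on quadratics both safeguards come from one inequality, valid for every discarding rule. If the initial memory is empty and the minimizations are exact, then
$$\min_{\|p\|\le\Delta}f(x_k+p)\ \le\ \min_{\|p\|\le\Delta}f(x_0+p)\qquad\text{for all }k\text{ and all }\Delta>0 .$$
Thus the trust region subproblem of any radius has at least as good a value at $x_k$ as at $x_0$. For nonquadratic functions our results are local, and concern runs started near a saddle point.

Section 2 collects definitions and two lemmas. Section 3 proves the inequality, and section 4 derives a rate of escape. Section 5 treats general functions. Section 6 gives examples showing that the hypotheses are needed and that two of the bounds are sharp.

## 2. Preliminary

### 2.1. *Memory gradient method*

**Definition 2.1.** A *run* consists of points $x_k$ and linear subspaces $S_k$ such that
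$$S_{-1}=\{0\},\qquad S_k\subseteq S_{k-1}+\mathrm{span}\{g_k\},\qquad s_k:=x_{k+1}-x_k\in S_k\quad(k\ge0). \tag{3}$$
It is *exact* if each $x_{k+1}$ minimizes $f$ on $x_k+S_k$. We denote by $P_k$ the orthogonal projector onto $S_k$.

The spaces may be chosen in any way consistent with (3), even with full knowledge of $f$. An exact run ends if a minimizer fails to exist. A run that stops at a stationary point is continued with zero steps.

The definition covers (2), the methods of Miele and Cantrell [9] and of Cragg and Levy [2], and sequential subspace optimization [14]. It also covers $S_k=\mathrm{span}\{d_k\}$ with $d_k=-g_k+\beta_kd_{k-1}$ and arbitrary $\beta_k$.

An exact run satisfies $P_kg_{k+1}=0$ and $f_{k+1}\le f_k$. If in addition $g_k\in S_k$ and $\|\nabla^2f\|\le L$, comparison with the step $-g_k/L$ gives
$$f_k-f_{k+1}\ge\|g_k\|^2/(2L). \tag{4}$$

### 2.2. *Trust region method*

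With exact Hessians, the Algorithm model of [17] computes a solution $p_k$ of
$$\min\ g_k^Tp+\tfrac12p^T\nabla^2f(x_k)p,\qquad s.t.\ \ p\in S_k,\ \|p\|\le\Delta_k. \tag{5}$$
Let $-\psi_k$ be the optimal value and $\rho_k=(f_k-f(x_k+p_k))/\psi_k$. The step is accepted if $\rho_k>\eta$, and otherwise $x_{k+1}=x_k$. If $\rho_k<1/4$ then $\Delta_{k+1}=\|p_k\|/4$, and otherwise $\Delta_{k+1}\ge\Delta_k$. When $g_k\in S_k$ and $\|\nabla^2f\|\le L$, the Cauchy step gives [17, Lemma 3.1]
$$\psi_k\ge\tfrac12\|g_k\|\min(\Delta_k,\|g_k\|/L). \tag{6}$$

Now let $f$ be quadratic with Hessian $A$, and put $\nu_0=\max(0,-\lambda_{\min}(A))$. For $\Delta>0$ and $\nu>\nu_0$ define
$$\tau_\Delta(x)=\min_{\|p\|\le\Delta}f(x+p),$$
$$\varphi_\nu(x)=\min_p\Big\{f(x+p)+\frac\nu2\|p\|^2\Big\}=f(x)-\tfrac12g(x)^T(A+\nu I)^{-1}g(x).$$

**Lemma 2.1.** $\ \tau_\Delta(x)=\sup_{\nu>\nu_0}\{\varphi_\nu(x)-\nu\Delta^2/2\}$.

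*Proof.* The inequality $\ge$ is immediate. By [10], a solution $p$ of the problem defining $\tau_\Delta(x)$ has a multiplier $\nu^*\ge\nu_0$ with $(A+\nu^*I)p=-g(x)$ and $\nu^*(\Delta-\|p\|)=0$. So $p$ minimizes $f(x+p)+\nu^*\|p\|^2/2$, and $\varphi_\nu(x)\ge\tau_\Delta(x)+\nu^*\Delta^2/2$ for all $\nu>\nu^*$. Let $\nu\downarrow\nu^*$. □

### 2.3. *A determinant*

For a symmetric matrix $M$ and a vector $g$, put
$$\Gamma(M,g)=g^T\mathrm{adj}(M)\,g,$$
where adj is the adjugate. We write $M\succ_g0$ if $v^TMv>0$ for all nonzero $v\perp g$.

**Lemma 2.2.** Suppose that $M\succ_g0$.

(a) If $v^TM'v\ge v^TMv$ for all $v\perp g$, then $M'\succ_g0$ and $\Gamma(M',g)\ge\Gamma(M,g)\ge0$.

(b) $M$ has at most one nonpositive eigenvalue, and $(g^Tv)^2\det M\le\Gamma(M,g)\,v^TMv$ for all $v$.

(c) If $g'=g+Ms$, $\ s^Tg'=0$ and $h:=s^TMs\ge0$, then $M\succ_{g'}0$ and $\Gamma(M,g')=\Gamma(M,g)-h\det M$.

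*Proof.* Parts (a) and (b) are trivial for $g=0$. Otherwise take an orthonormal basis whose last vector is $g/\|g\|$, and let $M_1\succ0$ be the leading block of $M$ of order $n-1$. Then $\Gamma(M,g)=\|g\|^2\det M_1$, which gives (a). The eigenvalue count follows from interlacing. Also $\det M=\sigma\det M_1$, where the Schur complement $\sigma$ satisfies $\sigma v_n^2\le v^TMv$ for all $v$. Since $v_n=g^Tv/\|g\|$, this gives (b).

In (c) we have $g^Ts=-h$. The formula for $\Gamma(M,g')$ follows by expanding and using $\mathrm{adj}(M)M=(\det M)I$. If $h=0$, then $s\perp g$ and $s^TMs=0$, so $s=0$. If $h>0$, let $v\perp g'$, so that $v^TMs=-g^Tv$. The vector $v'=v+(g^Tv/h)s$ is orthogonal to $g$, and
$$v^TMv=v'^TMv'+(g^Tv)^2/h .$$
This is positive unless $v'=0$ and $g^Tv=0$, that is, unless $v=0$. □

## 3. A trust region property

In this section and the next, $f$ is a quadratic function with an arbitrary symmetric Hessian $A$, and the run is exact. For $\nu>0$ put
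$$B=A+\nu I,\qquad M_k=B-\nu P_k,\qquad \Gamma_k=\Gamma(M_{k-1},g_k),\qquad h_k=2(f_k-f_{k+1}).$$

**Lemma 3.1.** If $B\succ_{g_0}0$, then $M_k\succ_{g_k}0$ at every step, and
$$0\le\Gamma_k\le\Gamma(M_k,g_k),\qquad \Gamma_{k+1}=\Gamma(M_k,g_k)-h_k\det M_k. \tag{7}$$
Moreover $\Gamma_k\le\Gamma(B,g_k)$ for all $k$, with equality for $k=0$.

*Proof.* Suppose that $M_{k-1}\succ_{g_k}0$. This holds for $k=0$ because $M_{-1}=B$.

Let $v\perp g_k$. Since $g_k\perp S_{k-1}$, the projection of $v$ onto $S_{k-1}+\mathrm{span}\{g_k\}$ is $P_{k-1}v$. By (3), $\|P_kv\|\le\|P_{k-1}v\|$, that is, $v^TM_kv\ge v^TM_{k-1}v$. Lemma 2.2(a) gives $M_k\succ_{g_k}0$ and the first part of (7).

Since $s_k\in S_k$, we have $M_ks_k=As_k=g_{k+1}-g_k$. Also $s_k^Tg_{k+1}=0$, whence $s_k^TAs_k=h_k\ge0$. Lemma 2.2(c) gives the second part of (7) and $M_k\succ_{g_{k+1}}0$, which completes the induction.

The last assertion follows from $M_{k-1}\preceq B$ and Lemma 2.2(a). □

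The quantity $\Gamma_k$ has a classical relative. If $S_{k-1}$ is spanned by a unit vector $d$, the coefficient of $\nu^{n-2}$ in $\Gamma_k$ is $\|g_k\|^2d^TAd$. This is Joachimsthal's integral for geodesics on a quadric; see [11] for the geometry of such integrals.

**Theorem 3.1.** For every exact run on a quadratic function, every iterate $x_N$ and every $\nu>\nu_0$,
$$\varphi_\nu(x_N)\le\varphi_\nu(x_0)-\sum_{k<N}(f_k-f_{k+1})\Big(1-\frac{\det M_k}{\det B}\Big)\le\varphi_\nu(x_0). \tag{8}$$
Consequently $\tau_\Delta(x_N)\le\tau_\Delta(x_0)$ for all $\Delta>0$, and for every nonempty sublevel set $\mathcal L=\{x:f(x)\le c\}$,
$$\mathrm{dist}(x_N,\mathcal L)\le\mathrm{dist}(x_0,\mathcal L). \tag{9}$$

*Proof.* Here $B\succ0$, so Lemma 3.1 applies. Summing (7) and dividing by $\det B$, we obtain
$$g_N^TB^{-1}g_N\ \ge\ \frac{\Gamma_N}{\det B}\ \ge\ g_0^TB^{-1}g_0-\sum_{k<N}h_k\frac{\det M_k}{\det B}.$$
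This is the first inequality in (8). If $\det M_k>0$, then $0\prec M_k\preceq B$ by Lemma 2.2(b). So $\det M_k\le\det B$ in all cases, which gives the second inequality.

Lemma 2.1 now yields $\tau_\Delta(x_N)\le\tau_\Delta(x_0)$. Finally, $\mathrm{dist}(x,\mathcal L)\le\Delta$ if and only if $\tau_\Delta(x)\le c$. □

**Corollary 3.1.** If $f$ has a minimizer $x^*$, then $\|x_N-x^*\|\le\|x_0-x^*\|$. If $A\succ0$, then more precisely
$$\|x_N-x^*\|^2\le\|x_0-x^*\|^2-2\sum_{k<N}(f_k-f_{k+1})\,\mathrm{tr}(P_kA^{-1}).$$

*Proof.* Apply (9) with $c=f^*$, and note that $x_N-x_0$ lies in the range of $A$. For the second claim, insert
$$\varphi_\nu(x)=f^*+\tfrac\nu2\|x-x^*\|^2+O(\nu^2),\qquad \frac{\det M_k}{\det B}=1-\nu\,\mathrm{tr}(P_kA^{-1})+O(\nu^2)$$
in (8), divide by $\nu$, and let $\nu\downarrow0$. □

**Corollary 3.2.** Let $\lambda$ be the smallest eigenvalue of $A$ whose eigenspace is not orthogonal to $g_0$, and let $\Pi$ be the orthogonal projector onto that eigenspace. If $\lambda<0$, then $\|\Pi g_N\|\ge\|\Pi g_0\|>0$ for all $N$.

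*Proof.* All $g_k$ and $S_k$ lie in the Krylov space $\mathcal K$ generated by $A$ and $g_0$. We may therefore restrict $f$ to $x_0+\mathcal K$, where $\lambda$ is the smallest eigenvalue of the Hessian and is simple. Multiply $\varphi_\nu(x_N)\le\varphi_\nu(x_0)$ by $\nu+\lambda$ and let $\nu\downarrow-\lambda$. □

Thus an exact run can converge to a saddle point of a quadratic only if $g_0$ is orthogonal to all eigenvectors with negative eigenvalue. The exceptional set is contained in one proper affine subspace, which is the same for all discarding rules.

## 4. Rate of escape

The next bounds involve neither the dimension nor any gap between eigenvalues.

**Theorem 4.1.** Let $\lambda=-\nu<0$ and $\Pi$ be as in Corollary 3.2, let $\|A\|\le L$, and let $x_0,\dots,x_N$ be an exact run.

(a) If $g_k\in S_k$ for all $k$, then $\|\Pi g_N\|^2\ge(1+\nu/L)^N\|\Pi g_0\|^2$.

(b) If each $S_k$ contains the last $\min(k+1,m)$ gradients, and $\|g_k\|\le G$ for $k\le N$, then
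$$N\le\sqrt{\frac L\nu}+5\max\Big\{\frac L{m\nu},\,2\sqrt{\frac L\nu}\Big\}\ln\frac G{\|\Pi g_0\|}.$$

*Proof.* Restrict $f$ to $x_0+\mathcal K$ as above. Put $e=\Pi g_0/\|\Pi g_0\|$, $y_k=e^Tg_k$ and $\omega_k=y_k^2/\|g_k\|^2$. Then $|y_k|=\|\Pi g_k\|\ge y_0>0$.

Now $B=A+\nu I$ is positive semidefinite with kernel spanned by $e$. Hence $B\succ_{g_0}0$ and $\mathrm{adj}(B)=b\,ee^T$ with $b>0$. By Lemma 3.1, $\Gamma_0=by_0^2$ and $\Gamma_N\le by_N^2$.

Lemma 2.2(b) with $v=e$ gives
$$y_k^2\det M_k\le-\nu\|P_ke\|^2\,\Gamma(M_k,g_k).$$
By (4), $h_k\ge\|g_k\|^2/L$. Writing $\epsilon=\nu/L\le1$, we obtain from (7)
$$y_N^2\ge y_0^2\prod_{k<N}\Big(1+\epsilon\,\frac{\|P_ke\|^2}{\omega_k}\Big). \tag{10}$$
Since $g_k\in S_k$, we have $\|P_ke\|^2\ge\omega_k$, and (a) follows.

For (b), let $w=\min(m,\lfloor\epsilon^{-1/2}\rfloor)$ and $\ell=2\ln(G/y_0)$. We may assume $N\ge w$. Put $a_k=\ln\omega_k\in[-\ell,0]$. For $k\ge w-1$ the gradients $g_{k-w+1},\dots,g_k$ are mutually orthogonal and lie in $S_k$, so $\|P_ke\|^2\ge\sum_{j<w}\omega_{k-j}$. The convex function $\ln(1+\epsilon\sum_j\exp t_j)$ lies above its tangent plane at $t=0$. Therefore
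$$\ln\Big(1+\epsilon\frac{\|P_ke\|^2}{\omega_k}\Big)\ge\ln(1+\epsilon w)+\frac{\epsilon}{1+\epsilon w}\sum_{j=0}^{w-1}(a_{k-j}-a_k).$$
Sum over $k=w-1,\dots,N-1$. For each $j$ the sum of $a_{k-j}-a_k$ telescopes and is at least $-j\ell$. By (10),
$$\ell\ge(N-w+1)\ln(1+\epsilon w)-\tfrac12\epsilon w^2\ell .$$
Since $\epsilon w^2\le1$ and $\ln(1+\epsilon w)\ge\epsilon w\ln2$, we get $N\le w+5(\epsilon w)^{-1}\ln(G/y_0)$. Finally, $w\le\epsilon^{-1/2}$, and either $w=m$ or $w\ge\frac12\epsilon^{-1/2}$. □

So within about this many steps, method (2) either meets a gradient larger than $G$ or finds a search space on which $f$ is unbounded below. A window of length $\sqrt{L/\nu}$ already gives the square root dependence familiar from the Lanczos method. For shorter windows the term $L/(m\nu)$ cannot be improved (Example 6.3).

## 5. General objective functions

We use the following assumptions.

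(H1) $f$ is twice continuously differentiable on $R^n$, and $\|\nabla^2f\|\le L$.

(H2) $g(x^*)=0$, and $A=\nabla^2f(x^*)$ has a negative eigenvalue.

(H3) $\nabla^2f$ is Lipschitz continuous with constant $K>0$, and $A$ is invertible with $\|A^{-1}\|\le1/\mu$.

Let $\Pi_-$ be the orthogonal projector onto the span of the eigenvectors of $A$ with negative eigenvalues. A descent method that has reached a value below $f^*$ cannot converge to $x^*$. In the proofs we take $x^*=0$ and $f^*=0$.

The first theorem allows degenerate and nonisolated saddle points.

**Theorem 5.1.** Assume (H1) and (H2). There is a ball $\mathcal N$ centered at $x^*$ with the following property. For every $\delta>0$ there are $r>0$ and $N$ such that, whenever
$$0<\|x_0-x^*\|\le r,\qquad\|\Pi_-(x_0-x^*)\|\ge\delta\|x_0-x^*\|,$$
no exact run $x_0,\dots,x_N$ with $g_k\in S_k$ stays in $\mathcal N\cap\{f\ge f^*\}$. In particular, the starting points of such runs that converge to $x^*$ within $\mathcal N$ have Lebesgue density zero at $x^*$.

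*Proof.* Let $\mu_0$ be the least modulus of a nonzero eigenvalue of $A$. Choose $\mathcal N$ so that $\|\nabla^2f-A\|\le\mu_0/2$ on it.

If the claim fails for some $\delta$, there are runs $x_0^i,\dots,x_i^i$ in $\mathcal N\cap\{f\ge0\}$, with spaces $S_k^i$, such that $r_i=\|x_0^i\|\to0$ and $\|\Pi_-x_0^i\|\ge\delta r_i$. By (4),
$$\sum_{k<i}\|g_k^i\|^2\le2Lf(x_0^i)\le L^2r_i^2. \tag{11}$$
The functions $r_i^{-2}f(r_ix)$ and their gradients converge locally uniformly to $\bar f(x)=\frac12x^TAx$ and its gradient. Passing to a diagonal subsequence, we show by induction that $x_k^i/r_i\to\bar x_k$ and $S_k^i\to\bar S_k$, and that the limits form an exact run for $\bar f$.

We may assume that $\bar x_0$ exists, and then $\Pi_-A\bar x_0\ne0$. Suppose the limit run has been constructed up to $\bar x_k$. By Corollary 3.2, $\bar g_k=A\bar x_k\ne0$. Pass to a subsequence along which $S_k^i$ converges. Since $g_k^i\perp S_{k-1}^i$ and $g_k^i/r_i\to\bar g_k\ne0$, the inclusion in (3) passes to the limit.

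In particular $\bar S_k$ lies in the range of $A$. So for large $i$ we have $\|As\|\ge\frac34\mu_0\|s\|$ on $S_k^i$, and hence
$$\|g_{k+1}^i-g_k^i\|\ge\tfrac14\mu_0\|s_k^i\|.$$
By (11), $s_k^i/r_i$ is bounded. Thus $x_{k+1}^i/r_i$ converges along a subsequence, and its limit minimizes $\bar f$ on $\bar x_k+\bar S_k$. This completes the induction.

The limit run is infinite, and $\sum_k\|\bar g_k\|^2\le L^2$ by (11). This contradicts Corollary 3.2. □

Under (H3) we can find the precise order of tangency and allow inexact steps. For constants $c>0$ and $\theta\in[0,1]$, consider the conditions
$$f_k-f_{k+1}\ge c\|g_k\|^2,\qquad\|P_kg_{k+1}\|\le\theta\|g_k\|+K\|s_k\|^2. \tag{12}$$

**Theorem 5.2.** Assume (H1)–(H3). There are $r,C>0$ and $q\in(0,1)$, depending only on $L,K,\mu,c$, with the following property. If a run satisfies (12) and $\|x_k-x^*\|\le r$ for $k\le N$, and $f_{N+1}\ge f^*$, then
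$$\|\Pi_-(x_0-x^*)\|\le C\big(\theta+\|x_0-x^*\|+q^N\big)\|x_0-x^*\|. \tag{13}$$

*Proof.* Put $H=A^{-1}$ and $r=\min(1,\mu/K)$. The letter $C$ denotes constants depending only on $L,K,\mu,c$. For $\|x\|\le r$,
$$\|g(x)-Ax\|\le\tfrac K2\|x\|^2,\qquad\tfrac\mu2\|x\|\le\|g(x)\|\le L\|x\|,\qquad|2f(x)-x^TAx|\le\tfrac K3\|x\|^3. \tag{14}$$

*Step 1: decay.* With $c_1=\min(c\mu^2,L)/4$, for $k\le N$,
$$c_1\|x_k\|^2\le f_k-f_{k+1}\le f_k\le\tfrac L2\|x_k\|^2.$$
Hence $\|x_k\|\le Cq_0^k\|x_0\|$ for $k\le N$, where $q_0^2=1-2c_1/L$. Also $\|x_{k+1}\|\le C\|x_k\|$ for $k<N$.

Define
$$\hat g_k=(I-P_{k-1})g_k,\qquad z_k=H\hat g_k,\qquad F_k=z_k^TAz_k,\qquad\epsilon_k=C_1(\theta+\|x_0\|)q_0^k\|x_0\|.$$
By (12) and (14), the constant $C_1$ can be chosen so that $\|z_k-x_k\|\le\epsilon_k$ and $K\|x_k\|^2\le\epsilon_k$ for $k\le N$. Then
$$|F_k-2f_k|\le C\epsilon_k(\|x_k\|+\epsilon_k),\qquad|F_k|\le2L(\|x_k\|^2+\epsilon_k^2).$$
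So, with $c_2=c_1/(2L)$ and $k<N$,
$$F_k-F_{k+1}\ge2c_1\|x_k\|^2-C\epsilon_k(\|x_k\|+\epsilon_k)\ge c_2|F_k|-C\epsilon_k^2. \tag{15}$$

*Step 2: an almost monotone quantity.* Let $Q_k$ be the orthogonal projector onto $\hat g_k^\perp$. Define the products of projections, as in Kaczmarz's method [5],
$$Z_{-1}=\Pi_-,\qquad Z_k=Q_kZ_{k-1}.$$
Since $\hat g_k\perp S_{k-1}$, induction shows that the range of $Z_k$ is orthogonal to $S_{k-1}+\mathrm{span}\{g_k\}$, and hence to $S_k$. Thus $Z_k^Tx_{k+1}=Z_k^Tx_k$, and
$$\|Z_k^T(z_{k+1}-z_k)\|\le2\epsilon_k\qquad(k<N). \tag{16}$$

Put $E_k=\mathrm{tr}(Z_k^THZ_k)-\mathrm{tr}(\Pi_-H)$, so that $E_{-1}=0$. Since $0\preceq Z_kZ_k^T\preceq I$, we have $E_k\ge0$. The matrix $Z_kZ_k^T-Z_{k-1}Z_{k-1}^T$ has rank at most two and norm at most one, so $E_k\le2(k+1)/\mu$.

The symmetric matrix $z_kz_k^T-F_kH$ annihilates $\hat g_k$. It is therefore unchanged when multiplied by $Q_k$ on either side. Taking traces gives
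$$J_k:=\|Z_k^Tz_k\|^2-F_kE_k=\|Z_{k-1}^Tz_k\|^2-F_kE_{k-1}. \tag{17}$$
Put $j_k=\sqrt{\max(J_k,0)}$. Then $j_0=\|\Pi_-z_0\|$ and $\|Z_k^Tz_k\|\le j_k+\sqrt{|F_k|E_k}$. Using (17) at $k+1$, and then (16) and (15), we find
$$\begin{aligned}J_{k+1}&\ge J_k-4\epsilon_k\|Z_k^Tz_k\|+(F_k-F_{k+1})E_k\\&\ge J_k-4\epsilon_kj_k-4\epsilon_k\sqrt{|F_k|E_k}+c_2|F_k|E_k-C\epsilon_k^2E_k\\&\ge J_k-4\epsilon_kj_k-C_2(k+1)\epsilon_k^2 .\end{aligned}$$

*Step 3: summation.* Let $b_k=(4+\sqrt{C_2(k+1)})\epsilon_k$. If $j_k>b_k$, the last inequality gives $J_{k+1}\ge j_k^2-b_kj_k\ge(j_k-b_k)^2$. So $j_{k+1}\ge j_k-b_k$ in all cases, and
$$\|\Pi_-x_0\|\le\epsilon_0+j_N+\sum_{k<N}b_k\le j_N+C(\theta+\|x_0\|)\|x_0\|.$$
Finally, $j_N^2\le\|z_N\|^2+|F_N|E_N\le C(N+1)q_0^{2N}\|x_0\|^2$. This proves (13) with $q=\sqrt{q_0}$. □

**Corollary 5.1.** Assume (H1)–(H3), and consider an exact run with $g_k\in S_k$. If it converges to $x^*$ within the ball of Theorem 5.2, then
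$$\|\Pi_-(x_0-x^*)\|\le C\|x_0-x^*\|^2. \tag{18}$$
If instead $\|\Pi_-(x_0-x^*)\|\ge2C\|x_0-x^*\|^2>0$, the run leaves that ball or falls below $f^*$ within
$$O\Big(1+\ln\frac{\|x_0-x^*\|}{\|\Pi_-(x_0-x^*)\|}\Big)$$
steps, unless it ends earlier. The constants depend only on $L,K,\mu$.

*Proof.* By (4), conditions (12) hold with $c=1/(2L)$ and $\theta=0$. Apply (13). □

The same holds for $d_k=-g_k+\beta_kd_{k-1}$ with arbitrary $\beta_k$ and exact line searches, under the angle condition $-g_k^Td_k\ge\eta_0\|g_k\|\|d_k\|$. In that case $c=\eta_0^2/(2L)$, and the constants also depend on $\eta_0$.

We now return to the algorithm of Shi and Shen.

**Theorem 5.3.** Assume (H1)–(H3). Run the algorithm of section 2.2 with $\eta\in(0,1/4)$, exact solutions of (5), and spaces satisfying (3) and $g_k\in S_k$, for instance the window in (2). There are $r>0$, depending only on $L,K,\mu,\eta,\Delta_0$, and $C$, depending only on $L,K,\mu,\eta$, such that (18) holds whenever all iterates satisfy $\|x_k-x^*\|\le r$ and $f_k\ge f^*$.

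*Proof.* Take $r$ no larger than in Theorem 5.2. By (14), $\sqrt{f_k}\le a\|g_k\|$ with $a=\sqrt{2L}/\mu$. Put $c=\eta/(2L)$ and $c_1=c\mu^2/4$, and fix $\Lambda>\max(2a/\eta,\,2/\sqrt{c_1})$. We consider iterations with $g_k\ne0$.

If $\rho_k<1/4$, Taylor's formula and (6) give
$$\tfrac K6\|p_k\|^3>\tfrac34\psi_k\ge\tfrac38\|g_k\|\min(\|p_k\|,\|g_k\|/L).$$
If also $\|p_k\|\le4\Lambda a\|g_k\|$, this bounds $\|g_k\|$ below by a positive constant, which is impossible for small $r$. So every reduction of the radius leaves $\Delta_{k+1}>\Lambda a\|g_k\|$. It follows that only finitely many consecutive steps are rejected.

For small $r$ we also have $\Delta_0\ge\Lambda\sqrt{f_0}$. Since $f_k$ is nonincreasing, $\Delta_k\ge\Lambda\sqrt{f_k}$ for all $k$. At an accepted step,
$$f_k\ge f_k-f_{k+1}>\tfrac\eta2\|g_k\|\min(\Lambda\sqrt{f_k},\|g_k\|/L).$$
If the minimum were its first entry, we would get $f_k>\eta\Lambda f_k/(2a)\ge f_k$. Hence $f_k-f_{k+1}\ge c\|g_k\|^2$.

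Consequently every iterate satisfies $c_1\|x_k\|^2\le f_k$, and an accepted step has
$$\|p_k\|\le\|x_k\|+\|x_{k+1}\|\le2\sqrt{f_k/c_1}<\Delta_k .$$
The constraint in (5) is inactive, so $P_k(g_k+\nabla^2f(x_k)p_k)=0$ and $\|P_kg_{k+1}\|\le\frac K2\|p_k\|^2$.

After a rejected step the gradient is unchanged, so the search space cannot grow. Deleting the rejected steps therefore leaves a run in the sense of (3) that satisfies (12) with $\theta=0$. Let $N\to\infty$ in (13). □

## 6. Examples

We denote the coordinate vectors by $e_1,e_2,\dots$.

**Example 6.1 (signs and monotonicity).** Apply (2) with $m=2$ to the quadratic with
$$A=\begin{pmatrix}8&-1&0&0\\-1&1&-1&0\\0&-1&8&-8\\0&0&-8&12\end{pmatrix}\succ0,\qquad g_0=e_1 .$$
Up to positive factors, $g_1,\dots,g_4$ are $e_2$, $e_3$, $(1,0,0,8)^T$ and $(-256,585,0,32)^T$. Thus $g_3^TAg_4>0$. Since $g_3^TAs_4=0$, the gradients $g_3$ and $g_4$ enter $s_4$ with opposite signs.

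The comparison in Theorem 3.1 cannot be made step by step. For $f(u,v)=(u^2+9v^2)/2$ and $x_0=(45,5)^T$, the exact gradient step gives $x_1=(36,-4)^T$. The choice $S_1=\mathrm{span}\{(1,2)^T\}$ then gives $x_2=x_1+\frac{36}{37}(1,2)^T$, and $\|x_2\|>\|x_1\|$.

**Example 6.2 (exactness, initial memory and locality).** Let $f(u,v)=(u^2-v^2)/2$, and start where $0<|v|<|u|$. A short, inexact gradient step leaves $f_1>0$ and makes $g_0,g_1$ linearly independent. Then $S_1=\mathrm{span}\{x_1\}$ is admissible, and an exact step lands on the saddle point. A nonempty initial memory containing $x_0$ has the same effect.

The restriction to nearby starting points in section 5 is also needed. The function in [12, Remark 6] interpolates between this $f$ near the origin and $(u^2+v^2)/2$ far away. From every distant point with $|v|<|u|$, one exact gradient step reaches the saddle point.

**Example 6.3 (sharpness of Theorem 4.1(b)).** Let $n=m+1$, $0<\vartheta\le1/n$ and $\nu=2-2\cos\vartheta$. Let $A$ be the Laplacian of the path on $n$ vertices minus $\nu I$, and let $g_0=e_1$. We can take $L=4$. The least eigenvalue is $-\nu$, and $\|\Pi g_0\|=n^{-1/2}$.

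The leading principal minors of order $j\le m$ are
$$D_j=\cos((j+\tfrac12)\vartheta)/\cos(\vartheta/2)>0.$$
By the symmetry of the path, $A$ is positive definite on every coordinate hyperplane. Solving the tridiagonal subproblems shows that (2) generates
$$g_j=e_{j+1}/D_j\quad(0\le j\le m),\qquad g_{k+n}=g_k/D_m^2 .$$
Since $D_j\ge D_m$ and $\ln(1/D_m)\le n^2\vartheta^2$, we get
$$\ln\|g_k\|\le1+2kn\vartheta^2\le1+5km\nu .$$
So the gradients stay below $G$ for all $k\le(\ln G-1)/(5m\nu)$. As $G\to\infty$, this matches Theorem 4.1(b) up to an absolute factor.

**Example 6.4 (sharpness of the cusp).** Let $T=\mathrm{tridiag}(-1,2,-1)\in R^{3\times3}$. For $x=(w,y)\in R^3\times R$ put
$$f(w,y)=\tfrac12w^TTw+\cos y-1+\varepsilon\sin y\,\sin((Tw)_1)\sin((Tw)_2).$$
Assumptions (H1)–(H3) hold at the origin, with $A=\mathrm{diag}(T,-1)$. Fix $\varepsilon>0$ so small that $\nabla^2_{ww}f$ is uniformly positive definite. Then $f$ is strongly convex on every affine subspace of sufficiently small slope relative to $\{y=0\}$. Take exact steps with
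$$S_0=\mathrm{span}\{g_0\},\qquad S_1=\mathrm{span}\{g_0,g_1\},\qquad S_2=\mathrm{span}\{g_1+tg_0,\,g_2\}.$$

Write $x=(rW,r^2Y)$, $X=(W,Y)$ and $g(x)=(rG^w,r^2G^y)$. The scaled gradient $G=(G^w,G^y)$ extends analytically to $r=0$, where
$$G^w=TW,\qquad G^y=-Y+\varepsilon(TW)_1(TW)_2 .$$
In these variables, steps are the same combinations of gradients as before, and orthogonality refers to the weights $(1,1,1,r^2)$. At $r=0$ the coefficients are those of the quadratic with Hessian $T$.

For $X_0=\bar X:=(T^{-1}e_1,0)$ and $r=0$ we find
$$G_0=(e_1,0),\quad G_1=(e_2/2,0),\quad G_2=(e_3/3,0),\quad Y_3=0,$$
$$G_3^w=\gamma(t)(1,-2t,0)^T,\qquad G_3^y=-2\varepsilon t\gamma(t)^2,$$
where $\gamma$ is continuous and $\gamma(0)=1/9$. Choose $t_0>0$ with $\gamma\ne0$ on $[-t_0,t_0]$. By the implicit function theorem, the three steps depend continuously on $(X_0,r,t)$ for $(X_0,r)$ near $(\bar X,0)$ and $|t|\le t_0$. For small $r>0$ they are the unique minimizers, by strong convexity.

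Consider $\Theta=\det[\,G_1+tG_0,\ G_2,\ X_3,\ G_3\,]$. At $(\bar X,0)$,
$$\Theta=G_3^y\det[\,G_1^w+tG_0^w,\ G_2^w,\ W_3\,].$$
The last determinant does not vanish, because $G_3^w$ is orthogonal to its first two columns while $W_3^TG_3^w=W_3^TTW_3>0$. So $\Theta$ has opposite signs at $t=\pm t_0$.

By continuity there is a bounded neighborhood $U$ of $\bar X$ such that, for every $X_0\in U$ and all small $r>0$, $\Theta$ vanishes for some $t$. For that $t$ we have $x_3\in S_2+\mathrm{span}\{g_3\}$, a subspace of slope $O(r)$. Hence $S_3=\mathrm{span}\{g_3,x_3\}$ is admissible, and the unique minimizer on $x_3+S_3$ is $x_4=0$.

Thus every point $(rW,r^2Y)$ with $(W,Y)\in U$ starts an exact run that reaches the saddle point in four steps. The run stays within distance $O(r)$ of it, and has $g_k\in S_k$ and $\dim S_k\le2$. These starting points fill a volume of order $r^5$ in a four-dimensional ball of radius $O(r)$. So, for the class of all discarding rules, the exponent 2 in (18) cannot be increased, and "density zero" in Theorem 5.1 cannot be replaced by "measure zero".

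## 7. Conclusion

On a quadratic function, an exact memory gradient method started with empty memory is never farther from a sublevel set than it was at the start, whatever it forgets. This gives both an implicit bound on the iterates and repulsion from saddle points. Near a nondegenerate saddle point of a function with bounded Lipschitz Hessian, the repulsion persists outside a quadratic cusp, provided the search space contains the current gradient. It also persists for the trust region algorithm of [17] with exact Hessians and exact subproblems.

Example 6.4 uses a rule designed to fail. We have not determined whether, for the fixed window (2), the captured points inside the cusp form a null set. It would also be useful to have a nonquadratic version of Theorem 4.1(b) with the same dependence on $m$.

## References

[1] Y. Carmon and J.C. Duchi, First-order methods for nonconvex quadratic minimization, SIAM Rev. 62 (2020) 395–436.

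[2] E.E. Cragg and A.V. Levy, Study on a supermemory gradient method for the minimization of functions, J. Optim. Theory Appl. 4 (1969) 191–205.

[3] R.-A. Dragomir, X. Jiang, B. Sun and N. Boumal, A practical randomized trust-region method to escape saddle points in high dimension, arXiv:2603.15494 (2026).

[4] M.R. Hestenes and E. Stiefel, Methods of conjugate gradients for solving linear systems, J. Res. Nat. Bur. Standards 49 (1952) 409–436.

[5] S. Kaczmarz, Angenäherte Auflösung von Systemen linearer Gleichungen, Bull. Int. Acad. Polon. Sci. Lett. A 35 (1937) 355–357.

[6] I. Kuruzov, I. Dorofeev and A. Gasnikov, Forgetting matters: when subspace optimization accelerates without the strong convexity parameter, arXiv:2611.00727 (2026).

[7] J.D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M.I. Jordan and B. Recht, First-order methods almost always avoid strict saddle points, Math. Program. 176 (2019) 311–337.

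[8] Y. Liu and F. Roosta, MINRES: from negative curvature detection to monotonicity properties, arXiv:2206.05732 (2022).

[9] A. Miele and J.W. Cantrell, Study on a memory gradient method for the minimization of functions, J. Optim. Theory Appl. 3 (1969) 459–470.

[10] J.J. Moré and D.C. Sorensen, Computing a trust region step, SIAM J. Sci. Statist. Comput. 4 (1983) 553–572.

[11] J. Moser, Geometry of quadrics and spectral theory, in: *The Chern Symposium 1979* (Springer, New York, 1980) pp. 147–188.

[12] A.-A. Muşat and N. Boumal, Gradient descent avoids strict saddles with a simple line-search method too, arXiv:2507.13804 (2025).

[13] A.-A. Muşat and N. Boumal, A non-autonomous center-stable set theorem for saddle avoidance in optimization, arXiv:2603.02782 (2026).

[14] G. Narkiss and M. Zibulevsky, Sequential subspace optimization method for large-scale unconstrained problems, CCIT Report 559, Technion (2005).

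[15] M. O'Neill and S.J. Wright, Behavior of accelerated gradient methods near critical points of nonconvex functions, Math. Program. 176 (2019) 403–427.

[16] Q. Rebjock and N. Boumal, Fast convergence of trust-regions for non-isolated minima via analysis of CG on indefinite matrices, arXiv:2311.07404 (2023).

[17] Z.J. Shi and J. Shen, On memory gradient method with trust region for unconstrained optimization, Numer. Algorithms 41 (2006) 173–196.

[18] T. Steihaug, The conjugate gradient method and trust regions in large scale optimization, SIAM J. Numer. Anal. 20 (1983) 626–637.
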